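# Strong-Robustness Without the Oracle: Repairing Accurate Classifiers Against Unknown Features and Norms

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Gao and Qi proposed to measure adversarial perturbations in the feature space of the oracle that generates the labels. They observed that one unnecessary feature can ruin the robustness of an accurate classifier. A defender, however, knows neither the oracle's features nor its norm. We show that neither is needed. Suppose the oracle applies an arbitrary decision rule to $k$ unknown linear features, and the data are smooth and log-concave. Given a black-box classifier that is $\epsilon$-close to the oracle, a polynomial-time algorithm builds a classifier with robust error $O(k\rho\epsilon)$, where $\rho$ bounds the Euclidean length of the attack. It uses no labels and no adversarial examples. The guarantee holds simultaneously for all oracles and all norms consistent with the given classifier, and it does not depend on the number of unnecessary features. The factor $k\rho$ is optimal up to a factor $O(\log 2k)$, even when only one feature is unnecessary.

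## 1 Introduction

Accurate classifiers can be fooled by changes that a human considers irrelevant (Szegedy et al., 2013). Most defenses begin by fixing a set of such changes, usually an $\ell_p$ ball. Protection against one set need not extend to another (Tramèr & Boneh, 2019).

Wang, Gao and Qi (2016) argued that this set is not the defender's to choose. It is determined by the oracle $f_2$, which extracts its own features and compares them in its own metric. Their condition for a predictor $f_1$ to be *strong-robust* is that samples close for the oracle stay close for the predictor. This describes a good representation but gives no way to find one, because the oracle's representation is hidden. Three questions remain:

- Can a strong-robust classifier be learned when the oracle's features and norm are both unknown?
- Can this be done efficiently, starting from a classifier that is merely accurate?
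- How much accuracy does it take?

This paper answers them when the oracle's features are linear functions of the predictor's features. This includes the setting in which Wang et al. analyze unnecessary features (their Corollary 5.1).

- Section 4 shows that every sufficiently accurate classifier can be repaired. Efficient learning therefore implies efficient strong-robust learning in this setting.
- Section 5 gives a nearly matching lower bound. It also shows that the assumptions on the data and on the features cannot be dropped.
- Section 6 describes the repair, which learns a metric from random pairs of inputs.

Table 1 lists the notation. The proofs are in Sections 8 and 9.

Table 1: Notation.

| Symbol | Meaning |
|---|---|
| $\mu$ | Data distribution on the predictor's feature space $\mathbb R^n$ |
| $f_1,\ f_2,\ h$ | Given classifier, oracle and repaired classifier, with values in a finite set $Y$ |
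| $k$ | Number of oracle features |
| $K$ | Perturbations that the oracle considers small |
| $\lvert\cdot\rvert,\ B$ | Euclidean norm and its unit ball |
| $\rho\ge1$ | Euclidean budget of the attacker |
| $\xi$ | A standard Gaussian vector |
| $C,\ c$ | Positive absolute constants, which may change between occurrences |

## 2 Re-Define Strong-Robustness for an Unknown Oracle

### 2.1 Previous Formulation

Wang et al. write the oracle as $f_2=c_2\circ g_2$, with feature map $g_2$, decision rule $c_2$ and feature metric $d_2$. An adversarial example changes the prediction, preserves the true label, and moves $g_2(x)$ by less than $\delta_2$.

### 2.2 Modeling the Oracle

We let $x\in\mathbb R^n$ be the predictor's feature vector, for example the last hidden layer of a deep network.

**Definition 2.1.** An *oracle with $k$ features* consists of a matrix $W\in\mathbb R^{k\times n}$, a Borel map $c_2:\mathbb R^k\to Y$, a norm $\|\cdot\|$ on $\mathbb R^k$, and a number $\delta_2>0$. We put
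$$f_2(x)=c_2(Wx),\qquad K=\{v:\|Wv\|\le\delta_2\}.$$
It has *resolution* $\lambda\in(0,1/2]$ if $\lambda B\subseteq K$.

The unnecessary features are the directions in $\ker W$. They need not be coordinates, and they may be correlated with $Wx$. The set $K$ is unbounded along them and can be extremely thin in other directions. Every oracle has some positive resolution.

**Definition 2.2.** An oracle is *$\epsilon$-consistent* with a Borel classifier $f_1$ if
$$\mu\{x:\ f_2(x+v)\ne f_1(x)\text{ for some }v\in K\}\le\epsilon .$$

Define the oracle's *boundary mass* as the probability that $f_2$ is not constant on $x+K$. Consistency holds whenever the test error of $f_1$ and this boundary mass sum to at most $\epsilon$. It requires no robustness of $f_1$, which may be attackable at every input. Sets such as the one above are analytic, and we measure them with the completion of $\mu$.

### 2.3 Revised Formulation

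**Definition 2.3.** The *robust error* of $h$ for an oracle is
$$R(h)=\mu\{x:\ h(x+v)\ne f_2(x)\text{ for some }v\in K\cap\rho B\}.$$

Outside this set, $h$ is correct and has no adversarial example within distance $\rho$. Wang et al. define strong-robustness by a probability over pairs. Here the attacker chooses the second point.

**Definition 2.4.** The distribution $\mu$ is *$\rho$-regular* if it has a density $e^{-V}$ with $\nabla V$ Lipschitz and
$$-\rho^{-2}I\preceq\nabla^2V\preceq I\quad\text{almost everywhere}.$$

The upper bound fixes the unit of length. In that unit, a smooth log-concave distribution is $\rho$-regular for every $\rho$. Examples are Gaussians with arbitrary correlations, and log-concave data observed with Gaussian noise. After scaling, every distribution with Lipschitz $\nabla V$ is $1$-regular, even if it is multimodal.

## 3 Background

### 3.1 Background: Previous Studies of Unknown Threats

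Table 2: Previous studies of multiple or unknown threats.

| Study | Threat | Result |
|---|---|---|
| Tramèr & Boneh (2019) | Several known sets | Two threats can be mutually exclusive |
| Döttling et al. (2020) | Metric chosen after training | Cryptographic impossibility for small models |
| Montasser et al. (2021) | Arbitrary and unknown | Learning by querying an attacker |
| Lechner et al. (2023) | Unknown member of a class | Learning with nested threats, abstention or an attacker |
| Dai et al. (2022) | Unforeseen | Bounds through the variation of the features under that threat |

The results of Table 2 allow general data distributions. We restrict the distribution, and in return need no attacker, no abstention and no list of candidate norms. Montasser et al. (2019) asked whether efficient learning implies efficient robust learning. Corollary 4.2 gives such an implication in our setting, without the threat being known.

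### 3.2 Background: Related Work in a Broader Context

The closest algorithms estimate a hidden subspace from outer products of gradients. Iterating this with an adapted metric is due to Hristache et al. (2001), and reappears in Radhakrishnan et al. (2024). De et al. (2021) and Diakonikolas et al. (2024) find relevant directions by queries under Gaussian data. Their costs grow with the surface area or gradient of the decision rule.

In our problem the rule may oscillate at a scale close to $\lambda$, and the norm is unknown as well as the subspace. Our error bound does not involve $\lambda$, and the running time involves only $\log(1/\lambda)$.

We borrow several ideas:

- The final classifier uses randomized smoothing (Cohen et al., 2019) with denoising (Salman et al., 2020) and anisotropic noise (Eiras et al., 2022).
- Adding noise and resampling also appears in the work of Lange et al. (2026) on robust learning.
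- The analysis uses stochastic localization (Eldan, 2013) and the determinant potential of ellipsoidal rounding (Khachiyan, 1996).
- Lemma 9.4 adapts the comparison of noise sensitivity with surface area (Ledoux, 1994; Neeman, 2014).

The new step is Lemma 9.2. It shows that one observable matrix bounds the accuracy lost to noise, while remaining small on every perturbation that any consistent oracle considers small.

## 4 Accuracy Is Sufficient for Strong-Robustness

For a positive definite matrix $Q$, observe $z=x+Q^{-1/2}\xi$ with $x\sim\mu$. The conditional law of $x$ is the *posterior*
$$\mu_{Q,z}(dx)\propto\exp\!\big(-V(x)-\tfrac12(x-z)^\top Q(x-z)\big)\,dx .$$
Our algorithm evaluates $f_1$ and $\nabla V$, and samples from $\mu$ and its posteriors. All the posteriors it uses are strongly log-concave, so they can be sampled efficiently from $\nabla V$ (Section 8).

### 4.1 One Classifier for All Consistent Oracles

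**Theorem 4.1.** *Let $\mu$ be $\rho$-regular and let $\epsilon,\gamma\in(0,1)$. Suppose some oracle with $k\ge1$ features and resolution $\lambda$ is $\epsilon$-consistent with $f_1$. Given $\epsilon,\rho,\lambda,\gamma$, the algorithm of Section 6 uses $\mathrm{poly}(n,1/\epsilon,\log(1/\lambda),1/\gamma)$ evaluations, samples and arithmetic operations. With probability at least $1-\gamma$, it outputs a classifier $h$ and an ellipsoid $\mathcal A$ with the following properties.*

1. *The ellipsoid $\mathcal A$ contains $K\cap\rho B$ for every oracle that is $\epsilon$-consistent with $f_1$.*
2. *Outside a set of inputs $x$ of measure at most $Ck\rho\epsilon$, we have $h(x+v)=f_1(x)$ for all $v\in\mathcal A$.*

*In particular, simultaneously for all $\epsilon$-consistent oracles,*
$$R(h)\le Ck\rho\epsilon .$$

The algorithm is not told $k$. Property 1 is the closeness condition of Wang et al. (their Eq. (4.7)) within the budget $\rho$. It is met by a learned linear feature map with the Euclidean norm, whatever norm the oracle uses.

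### 4.2 Efficient Learning Implies Efficient Strong-Robust Learning

**Corollary 4.2.** *Let $\mu$ be $\rho$-regular. Consider a class of oracles with $k$ features, resolution $\lambda$ and boundary mass at most $\beta$. For every $\eta\in(0,1)$ with $\eta\ge Ck\rho\beta$, robust error $\eta$ is achieved by one call to any ordinary learner at test error $\eta/(Ck\rho)$, followed by a polynomial-time repair that uses no labels.*

*Proof.* Apply Theorem 4.1 with $\epsilon$ equal to twice the requested test error. □

### 4.3 All Log-Concave Distributions

Smoothness can be removed at a polynomial cost in the error.

**Corollary 4.3.** *Let $\mu$ be any log-concave distribution with mean zero and identity covariance. Suppose an oracle with $k\geq1$ features is $\epsilon$-consistent with $f_1$. Then there is one classifier $h$ such that, for all $\epsilon$-consistent oracles,*
$$R(h)\le C\sqrt{k\rho\epsilon}\,\big(n+\ln(1/\epsilon)\big)^{3/4}.$$

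*Proof.* See Section 9.5. □

If $\mu$ is uniform on a convex body, then in this normalization the body has diameter $O(n)$. Taking $\rho=O(n)$ therefore covers every attack in $K$ that stays in the domain.

## 5 Towards Understanding the Price of an Unknown Oracle

### 5.1 One Unnecessary Feature Costs Almost the Full Price

**Theorem 5.1.** *There is an absolute constant $C_0$ with the following property. Let $k\ge1$, $\rho\ge8C_0\ln(2k)$ and $\epsilon=C_0\ln(2k)/(k\rho)$. There are a $\rho$-regular Gaussian on $\mathbb R^{k+1}$, a classifier $f_1$, and $k+1$ oracles with $k$ features, all $\epsilon$-consistent with $f_1$, such that every classifier has robust error at least $1/12$ for one of them.*

*Moreover, any learner using $m$ random labeled samples has expected robust error at least $1/12-m\epsilon$ for one of them.*

*Proof.* See Section 9.6. □

Thus the error at which repair becomes possible is $1/(k\rho)$, up to a logarithm. One unnecessary feature already forces this price, and by Theorem 4.1 further ones do not raise it. Letting $\rho\to\infty$ also shows that some budget is necessary.

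### 5.2 Both Assumptions Matter

**Proposition 5.2.** *For all small $\epsilon$, each of the following settings admits a classifier $f_1$ and two $\epsilon$-consistent oracles such that, at budget $C\sqrt{\ln(1/\epsilon)}$, every classifier has robust error at least $1/8$ for one of the two.*

*(a) The distribution is $1$-regular on $\mathbb R^2$, and each oracle has one linear feature.*

*(b) The distribution is $N(0,1)$, and each oracle has one quadratic feature $g_2$. Here $K$ is replaced at $x$ by $\{v:|g_2(x+v)-g_2(x)|\le\delta_2\}$.*

*Proof.* See Section 9.7. □

Table 3: Summary of the conclusions.

| Case | Data | Oracle features | Budget | Robust error |
|---|---|---|---|---|
| (I) | Smooth and log-concave | Linear | Any $\rho$ | $O(k\rho\epsilon)$ |
| (II) | $1$-regular | Linear | $1$ | $O(k\epsilon)$ |
| (III) | $1$-regular | Linear | $C\sqrt{\ln(1/\epsilon)}$ | Constant in the worst case |
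| (IV) | Gaussian | Quadratic | $C\sqrt{\ln(1/\epsilon)}$ | Constant in the worst case |

## 6 Towards a Principled Solution

### 6.1 Learning the Metric From Random Pairs

Like the Siamese training of Wang et al., the repair compares an input with a randomly perturbed copy. It uses the comparison to adjust the distribution of the perturbations.

Put $L=\lambda^{-2}$. For $M\succeq4I$, consider this experiment:

- Draw $s$ with $\ln s$ uniform on $[0,\ln L]$.
- Draw $x\sim\mu$, then $z=x+(sM)^{-1/2}\xi$, then $x'\sim\mu_{sM,z}$.
- With $S(y)=\nabla V(y)+sM(y-z)$, output
$$\frac{\ln L}{s}\,\mathbf 1\{f_1(x)=f_1(x')\}\,S(x)S(x')^\top. \tag{6.1}$$

Let $\Gamma(M)$ be the expectation of (6.1). Start with $M=4I$, and repeat the following steps for at most $T=\lceil16n^3\ln(4+L)\rceil$ rounds.

1. Average $\lceil 8n^4T\ln^2L/(\epsilon^2\gamma)\rceil$ independent copies of (6.1). Symmetrize the average and add $\frac{\epsilon}{2n}M$. Call the result $\widehat\Gamma$.
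2. Put $\widehat M=4I+\widehat\Gamma/(50\epsilon)$.
3. If $\operatorname{tr}(M^{-1}\widehat M)\le n+1$, stop. Otherwise replace $M$ by $(1-\alpha)M+\alpha\widehat M$, where $\alpha=1/(4n^2)$.

The algorithm reports failure if some $\widehat\Gamma$ is not positive semidefinite or if it never stops in Step 3.

### 6.2 The Repaired Classifier

For the final $M$, put $Q=M/\rho^2$ and $\mathcal A=\{v:v^\top Qv\le5\}$. For any input $x$, define
$$p^Q_\ell(x)=\mathbb P\big(f_1(x')=\ell\big),\qquad z=x+Q^{-1/2}\xi,\quad x'\sim\mu_{Q,z}. \tag{6.2}$$
Let $h(x)$ be the label maximizing $p^Q_\ell(x)$, with ties broken in a fixed order.

At every point covered by Property 2, the winning label has probability at least $2/3$. A vote over $m$ draws therefore evaluates $h$ there with failure probability $e^{-cm}$.

## 7 Conclusion

For linear oracle features and regular data, an accurate classifier already contains the information needed for strong-robustness. That information can be extracted efficiently without knowing the oracle's features or norm, at a nearly optimal price.

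The constants in our bounds are large, and the algorithm needs a model of the unlabeled data. Two questions remain open. One is the logarithmic gap between Theorems 4.1 and 5.1. The other is whether smooth nonlinear features allow a repair at unit budget, which Proposition 5.2 does not exclude.

## 8 Assumption: Consequences of Regularity

For vector-valued $\phi$, let $\operatorname{Var}\phi$ be the sum of the coordinate variances. Write
$$\mathcal E_Q(\phi)=\mathbb E\operatorname{Var}(\phi(x)\mid z),\qquad z=x+Q^{-1/2}\xi .$$

Suppose $Q\succeq4\rho^{-2}I$. In the coordinates $Q^{1/2}x$, the potential of $\mu_{Q,z}$ has Hessian between $\frac34I$ and $(1+\rho^2/4)I$. Langevin algorithms sample such a law to any inverse-polynomial total variation error in time polynomial in $n$ and $\rho$ (Dalalyan, 2017). For Gaussian $\mu$, the posterior is an explicit Gaussian.

For Lipschitz $\phi$ and independent $x,x'\sim\mu_{Q,z}$,
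$$\operatorname{Var}\phi\le\tfrac43\,\mathbb E|Q^{-1/2}\nabla\phi|^2, \tag{8.1}$$
$$\mathbb E|\phi(x)-\phi(x')|\le2\,\mathbb E|Q^{-1/2}\nabla\phi|. \tag{8.2}$$
For the standard Gaussian, these are the Poincaré inequality and Pisier's inequality, with constants $1$ and $\sqrt{\pi/2}$ (Pisier, 1986). They transfer to $\mu_{Q,z}$ because a law with a $1$-strongly convex potential is a $1$-Lipschitz image of the standard Gaussian (Caffarelli, 2000).

Finally, let $M\succeq 4I$ and $z_s=x+M^{-1/2}\mathsf B_s/s$, where $\mathsf B$ is an independent Brownian motion. The posterior at time $s$ is $\mu_{sM,z_s}$. For bounded $\phi$, the stochastic localization equation (Eldan, 2013; El Alaoui & Montanari, 2022) states that
$$d\,\mathbb E[\phi\mid z_s]=\operatorname{Cov}(x,\phi\mid z_s)^\top M^{1/2}\,d\widetilde{\mathsf B}_s$$
for a Brownian motion $\widetilde{\mathsf B}$. Itô's isometry gives, for $t\ge1$,
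$$\mathcal E_M(\phi)-\mathcal E_{tM}(\phi)=\int_1^t\mathbb E\big\|M^{1/2}\operatorname{Cov}(x,\phi\mid z_s)\big\|_F^2\,ds. \tag{8.3}$$
In particular, $\mathcal E_{sM}(\phi)$ is nonincreasing for $s\geq1$.

## 9 Appendix: Proofs for Theorems and Corollaries

Let $F(x)\in\mathbb R^Y$ be the indicator vector of the label $f_1(x)$. If $x'$ is drawn from the posterior given $z$, then
$$\mathcal E_Q(F)=\mathbb P\big(f_1(x)\ne f_1(x')\big).$$

### 9.1 What a Consistent Oracle Implies

A *test matrix* $P$ of an oracle is either a single column $v\in K\cap B$, or a matrix whose columns form an orthonormal basis of $\ker W$. In both cases $\|P\|_{\rm op}\le1$.

**Lemma 9.1.** *Each $\epsilon$-consistent oracle gives a decomposition $F=u+r$, with $u$ bounded and Lipschitz, such that*
$$\mathbb E|r|^2\le2\epsilon,\qquad \mathbb E\|P^\top\nabla u\|_F^2\le\epsilon$$
*for all its test matrices $P$. If the oracle has resolution $\lambda$, then also $\mathbb E\|\nabla u\|_F^2\le L\epsilon$.*

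*Proof.* Choose a Borel set $G$ of measure at least $1-\epsilon$ such that $f_2\equiv f_1(x)$ on $x+K$ for every $x\in G$. Let $G_\ell=G\cap f_1^{-1}(\ell)$ and
$$u_\ell(x)=\Big(1-\inf_{a\in G_\ell}\|W(x-a)\|/\delta_2\Big)_+ .$$
If $u_\ell(x)>0$, then $x\in G_\ell+K$, so $f_2(x)=\ell$. Hence at most one coordinate of $u(x)$ is nonzero. It follows that $u=F$ on $G$ and that $|r|^2\le2$ everywhere.

The gradient of a Lipschitz function vanishes almost everywhere on each level set. So, almost everywhere, $\nabla u$ has at most one nonzero column, and it has none on $G$. Directional derivatives of $u_\ell$ are at most $1$ in absolute value along vectors of $K$, and they vanish along $\ker W$. If $\lambda B\subseteq K$, then $|\nabla u_\ell|\le1/\lambda$. The bounds follow. □

### 9.2 Two Bounds on $\Gamma$

Call $M=4I+N$ *safe* if $N\succeq0$ and $\operatorname{tr}(P^\top NP)\le1$ for every test matrix of every $\epsilon$-consistent oracle. The safe matrices form a convex set containing $4I$. They satisfy $\|P^\top MP\|_{\rm op}\le5$.

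**Lemma 9.2.** *If $M$ is safe, then $\Gamma=\Gamma(M)$ is positive semidefinite, and*

*(i) $\operatorname{tr}(P^\top\Gamma P)\le39\epsilon$ for every test matrix of every $\epsilon$-consistent oracle;*

*(ii) $\mathcal E_M(F)\le4\operatorname{tr}(M^{-1}\Gamma)+10\epsilon$.*

*Proof.* For bounded vector-valued $\phi$, put $D_s\phi=\mathbb E[S(x)\phi(x)^\top\mid z_s]$. The function $S$ is the gradient of the posterior potential. Integration by parts gives $\mathbb E[S\mid z_s]=0$, and it gives $D_s\phi=\mathbb E[\nabla\phi\mid z_s]$ when $\phi$ is Lipschitz. Since $S$ is centered, $D_s\phi=A_s\phi+H_s\phi$, where
$$A_s\phi=sM\operatorname{Cov}(x,\phi\mid z_s),\qquad H_s\phi=\operatorname{Cov}(\nabla V,\phi\mid z_s).$$

For a family of random matrices $J=(J_s)$, define
$$\|J\|_*^2=\int_1^L\mathbb E\|J_s\|_F^2\,\frac{ds}{s^2}.$$
In (6.1), $x$ and $x'$ are conditionally independent with the same law, and the indicator equals $F(x)^\top F(x')$. Therefore
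$$\Gamma=\int_1^L\mathbb E\big[D_sF\,(D_sF)^\top\big]\frac{ds}{s^2}\succeq0,\qquad \operatorname{tr}(P^\top\Gamma P)=\|P^\top DF\|_*^2$$
for every matrix $P$ with $n$ rows. By (8.3),
$$\|M^{-1/2}A\phi\|_*^2=\mathcal E_M(\phi)-\mathcal E_{LM}(\phi)\le\mathbb E|\phi|^2. \tag{9.1}$$

For a unit vector $v$, the function $v^\top\nabla V$ is $1$-Lipschitz. Since $sM\succeq4I$, (8.1) bounds its posterior variance by $1$. Applying Cauchy–Schwarz to each coordinate of $\phi$, and maximizing over $v$ for that coordinate, gives $\|H_s\phi\|_F^2\le\operatorname{Var}(\phi\mid z_s)$. Hence
$$\|H\phi\|_*^2\le\mathcal E_M(\phi)\le\mathbb E|\phi|^2. \tag{9.2}$$

For (i), take the decomposition of Lemma 9.1 for the oracle to which $P$ belongs. Then $DF=Du+Ar+Hr$. Jensen's inequality gives $\|P^\top Du\|_*^2\le\epsilon$. By (9.1) and (9.2),
$$\|P^\top Ar\|_*^2\le2\epsilon\|P^\top MP\|_{\rm op}\le10\epsilon,\qquad \|P^\top Hr\|_*^2\le2\epsilon .$$
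Thus $\|P^\top DF\|_*^2\le3(1+10+2)\epsilon=39\epsilon$.

For (ii), use $AF=DF-HF$ and $M\succeq4I$ to get
$$\mathcal E_M(F)-\mathcal E_{LM}(F)=\|M^{-1/2}AF\|_*^2\le2\operatorname{tr}(M^{-1}\Gamma)+\tfrac12\mathcal E_M(F).$$
Now take the decomposition for the oracle of resolution $\lambda$. By (8.1),
$$\mathcal E_{LM}(F)\le2\,\mathbb E|r|^2+\frac{2}{3L}\,\mathbb E\|\nabla u\|_F^2\le5\epsilon .$$
Combining the last two displays proves (ii). □

### 9.3 Analysis of the Iteration

**Lemma 9.3.** *With probability at least $1-\gamma$, the algorithm stops in Step 3 at a safe $M$ with $\mathcal E_M(F)\le460k\epsilon$.*

*Proof.* **Estimation.** Integration by parts gives $\mathbb E[SS^\top\mid z_s]=sM+\mathbb E[\nabla^2V\mid z_s]$. So $(sM)^{-1/2}S$ has conditional second moment at most $5n/4$. Multiplying (6.1) by $M^{-1/2}$ on both sides therefore gives a matrix with expected squared Frobenius norm at most $2n^2\ln^2L$.

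By Chebyshev's inequality, the normalized average is within $\epsilon/(2n)$ of its mean in Frobenius norm, except with probability $\gamma/T$. We may thus assume that in every round
$$\Gamma\preceq\widehat\Gamma\preceq\Gamma+\frac\epsilon nM .$$

**Safety.** If $M$ is safe, Lemma 9.2(i) gives $\operatorname{tr}(P^\top\widehat\Gamma P)\le39\epsilon+5\epsilon<50\epsilon$. So $\widehat M$ is safe. By convexity, every iterate is safe.

**Termination.** Suppose a round does not stop. The eigenvalues $\kappa_i$ of $M^{-1}\widehat M$ are positive and sum to more than $n+1$. The update multiplies $\det M$ by
$$\prod_i(1-\alpha+\alpha\kappa_i)\ge(1-\alpha)^n\Big(1+\alpha\sum_i\kappa_i\Big)\ge(1-\alpha n)\big(1+\alpha(n+1)\big)\ge1+\frac\alpha2 .$$
Every vector of length $\lambda$ is a test matrix, so safety implies $M\preceq(4+L)I$. The number of updates is therefore at most $16n^3\ln(1+L/4)<T$.

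**Accuracy.** At the stop, write $M=4I+N$. The stopping rule gives
$$\frac{\operatorname{tr}(M^{-1}\Gamma)}{50\epsilon}\le n+1-4\operatorname{tr}M^{-1}=1+\operatorname{tr}(M^{-1}N).$$
Let $\nu_1\ge\dots\ge\nu_n\ge0$ be the eigenvalues of $N$. The trace of $N$ on $\ker W$ is at most $1$, and $\dim\ker W\ge n-k$. Ky Fan's minimum principle gives $\sum_{i>k}\nu_i\le1$. Hence
$$\operatorname{tr}(M^{-1}N)=\sum_i\frac{\nu_i}{4+\nu_i}\le k+\frac14 .$$
Lemma 9.2(ii) now yields $\mathcal E_M(F)\le200(k+\frac54)\epsilon+10\epsilon\le460k\epsilon$. □

### 9.4 Proof of Theorem 4.1

**Lemma 9.4.** *If $M\succeq4I$ and $Q=M/\rho^2$, then $\mathcal E_Q(F)\le24\rho\,\mathcal E_M(F)$.*

*Proof.* Let $p_\ell=p^M_\ell$ be as in (6.2). It is a Gaussian average of a function with values in $[0,1]$, so $|M^{-1/2}\nabla p_\ell|\le1$. Put
$$w_\ell=\min\{1,(4p_\ell-2)_+\},\qquad Z=\{x:p_{f_1(x)}(x)\le3/4\}.$$
Since $\mathbb E[1-p_{f_1(x)}(x)]=\mathcal E_M(F)$, Markov's inequality gives $\mu(Z)\le4\mathcal E_M(F)$.

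Outside $Z$, we have $w=F$ and $\nabla w=0$. At any point, at most one $w_\ell$ is nonzero. Therefore, almost everywhere,
$$\|F-w\|_1\le2\cdot\mathbf 1_Z,\qquad \sum_\ell|Q^{-1/2}\nabla w_\ell|\le4\rho\,\mathbf 1_Z .$$
Draw $x,x'$ independently from the posterior at precision $Q$. Each has marginal law $\mu$. Applying (8.2) to each $w_\ell$ and averaging over $z$ gives
$$2\mathcal E_Q(F)=\mathbb E\|F(x)-F(x')\|_1\le(4+8\rho)\mu(Z)\le48\rho\,\mathcal E_M(F).\qquad\square$$

*Proof of Theorem 4.1.* Take $M$ from Lemma 9.3 and $Q=M/\rho^2$. If $v\in K\cap\rho B$ for an $\epsilon$-consistent oracle, then $v/\rho\in K\cap B$. Safety gives $v^\top Qv\le5$, which is Property 1.

Let $\Omega=\{x:1-p^Q_{f_1(x)}(x)\le e^{-5}/9\}$. By Markov's inequality and Lemmas 9.3 and 9.4,
$$\mu(\Omega^c)\le9e^5\,\mathcal E_Q(F)\le Ck\rho\epsilon .$$
The likelihood ratio of $N(x+v,Q^{-1})$ to $N(x,Q^{-1})$ has second moment $\exp(v^\top Qv)$. For $x\in\Omega$, $v\in\mathcal A$ and $\ell=f_1(x)$, Cauchy–Schwarz therefore gives
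$$1-p^Q_\ell(x+v)\le\sqrt{e^5\big(1-p^Q_\ell(x)\big)}\le\frac13 .$$
So $h(x+v)=f_1(x)$, which is Property 2.

Every consistent oracle agrees with $f_1$ outside a set of measure $\epsilon$, so $R(h)\le\mu(\Omega^c)+\epsilon$. The complexity bound follows from the numbers of rounds and samples in Section 6.1. □

### 9.5 Proof of Corollary 4.3

Let $q$ be the density of $\mu$. We use the following fact about isotropic log-concave densities: $q(y)\ge e^{-Cn}\sup q$ whenever $|y|\le1/9$ (Lovász & Vempala, 2007).

Put $m=n+\ln(1/\epsilon)$ and $a=(k\rho\epsilon\sqrt m/n)^{1/2}$. We may assume $a\le1/(2n)$, since otherwise the claimed bound exceeds $1$ for a suitable $C$. Let $\tilde\mu$ be the law of $(1-a)x+ay$, where $y=\xi/(18\sqrt m)$. Its potential has Hessian between $0$ and $\sigma^{-2}I$, where $\sigma=a/(18\sqrt m)$. Also $\mathbb P(|y|>1/9)\le\epsilon$.

Fix $|y|\le1/9$. By log-concavity, the conditional density at $\tilde x=(1-a)x+ay$ is
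$$(1-a)^{-n}q(x)\le(1-a)^{-n}\Big(\frac{q(x)}{q(y)}\Big)^{a}q(\tilde x)\le e^{Cna}q(\tilde x).$$
Hence every measurable set $E$ satisfies
$$\tilde\mu(E)\le e^{Cna}\mu(E)+\epsilon. \tag{9.3}$$
In particular, oracles that are $\epsilon$-consistent under $\mu$ are $C\epsilon$-consistent under $\tilde\mu$.

Apply Theorem 4.1 to $\tilde\mu$, measuring length in units of $\sigma$, so that the budget is $\rho/\sigma$. It gives a classifier $h$ and a set $\Omega$ with $\tilde\mu(\Omega)\ge1-Ck\rho\epsilon/\sigma$. Using (9.3) with $E=\Omega$, we obtain under $\mu$
$$R(h)\le C\big(na+k\rho\epsilon\sqrt m/a\big)\le C\sqrt{k\rho\epsilon}\;m^{3/4}.\qquad\square$$

### 9.6 Proof of Theorem 5.1

Let $\zeta\sim N(0,1)$ have density $\varphi$. Choose $\theta\ge0$ with $\mathbb P(\zeta>\theta)=1/(2k)$, and put $b=1+\theta$. Standard tail bounds give $b^2\le C\ln(2k)$ and $\varphi(\theta)\le b/(2k)$. Put $\sigma=\rho/(12b)$. For large $C_0$, we have $\sigma\ge b\ge1$.

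Write $x=(t,\tau)$, with $t\sim N(0,\sigma^2I_k)$ and an independent $\tau\sim N(0,1)$. Call a coordinate of $t$ *large* if it exceeds $\sigma\theta$, and let $c_2(t)=1$ exactly when some coordinate is large. Define
$$W_0x=t,\qquad W_jx=t-\tau\mathbf e_j\quad(1\le j\le k),\qquad f_1(x)=c_2(t),$$
where $\mathbf e_j$ is the $j$th basis vector. Oracle $j$ is $c_2(W_jx)$, with the Euclidean norm.

**Consistency.** Oracle $j\ge1$ differs from $f_1$ only if $t_j/\sigma$ lies between $\theta$ and $\theta+\tau/\sigma$. This has probability at most
$$\mathbb E\Big[\frac{|\tau|}{\sigma}\varphi(\theta)e^{\theta|\tau|/\sigma}\Big]\le\frac{Cb^2}{k\rho}\le\frac\epsilon2$$
for large $C_0$. Each decision boundary has measure zero. So all $k+1$ oracles are $\epsilon$-consistent when $\delta_2$ is small enough.

**Conflict.** Draw $j$ uniformly from $\{1,\dots,k\}$. Independently, draw $x=(t,\tau)$ conditioned on having no large coordinate, an event of probability at least $1/2$. Replace $t_j$ by an independent draw conditioned to be large, and let $\Delta$ be the increase. The resulting point $y=(t+\Delta\mathbf e_j,\tau)$ has law $\mu$ conditioned on exactly one large coordinate, an event of probability at least $1/4$.

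Consider $w=(t+\Delta\mathbf e_j,\tau+\Delta)$. Then
$$w-x\in\ker W_j,\qquad w-y\in\ker W_0,$$
and both differences have length at most $\sqrt2\Delta$. We have
$$\mathbb E\Delta=\sigma\big(\mathbb E[\zeta\mid\zeta>\theta]-\mathbb E[\zeta\mid\zeta\le\theta]\big)\le2b\sigma .$$
So both lengths are at most $\rho$ with probability at least $3/4$.

Oracle $0$ labels $y$ by $1$. Oracle $j$ labels $x$ by $0$, except with probability at most $2\epsilon\le1/4$. Thus, with probability at least $1/2$, the value $h(w)$ is a robust error either at $x$ for oracle $j$ or at $y$ for oracle $0$. Writing $R_j$ for the robust error under oracle $j$, every $h$ satisfies
$$\frac2k\sum_{j=1}^kR_j(h)+4R_0(h)\ge\frac12. \tag{9.4}$$
Hence some $R_j(h)\ge1/12$.

For a learner, take expectations in (9.4) over samples labeled by oracle $0$. Some $j$ has $\mathbb ER_j\ge1/12$. Switching to the labels of oracle $j$ changes the sample with probability at most $m\epsilon$. □

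### 9.7 Proof of Proposition 5.2

In both parts, take $b=C\sqrt{\ln(1/\epsilon)}$ and a sufficiently small $\delta_2$.

**(a)** Put $t=(x_1+x_2)/\sqrt2$ and $\tau=(x_1-x_2)/\sqrt2$. Up to normalization, let $V=U(t)+\tau^2/2$, where
$$U(t)=\begin{cases}b^2/4-t^2/2,&|t|\le b/2,\\ (|t|-b)^2/2,&|t|\ge b/2.\end{cases}$$
This distribution is symmetric and $1$-regular. Except with probability $Ce^{-cb^2}$, a sample lies within $b/4$ of one of the points $\pm(b,b)/\sqrt2$. So the oracles $\operatorname{sign}x_1$ and $\operatorname{sign}x_2$ are both $\epsilon$-consistent with $f_1=\operatorname{sign}x_1$.

Let $x$ lie in the positive disc. The point $(x_1,-x_2)$ has the same first feature as $x$ and the same second feature as $-x$, and it is within $2b$ of both. The two required labels differ. By symmetry, the two robust errors sum to at least the mass of the disc, which exceeds $1/4$.

**(b)** Let $f_1=\mathbf 1\{x>0\}$. For $a\in\{b,b+1\}$, take the feature $(x-a)^2$ and the label $\mathbf 1\{(x-a)^2<a^2\}$. These oracles differ from $f_1$ only when $x\ge2b$, so they are $\epsilon$-consistent.

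For $x\in(-2,0)$, the point $2b-x$ has the same feature as $x$ under the first oracle and as $x+2$ under the second. It is within $2b+4$ of both, and the required labels differ. The two robust errors therefore sum to at least
$$\int_{-2}^0\min\{\varphi(x),\varphi(x+2)\}\,dx>\frac14.\qquad\square$$
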